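# A SHORT PROOF OF ASYMPTOTIC EFFICIENCY IN A PROBLEM OF TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

A density on $\mathbb R^N$ whose Fourier transform decays exponentially is to be estimated at a point, from a sample drawn from its Radon transform. Cavalier (2000) found the exact asymptotic minimax risk and a kernel estimator attaining it. We give a short, self-contained proof of his results. The variance is found by conditioning on the emission point, which requires no regularity of the Radon transform. The lower bound uses the dilations of one fixed Schwartz function, which reduces the Fisher information to a change of variable. The uniform result is obtained on a larger class than before.

*AMS subject classifications.* 62G05, 62C20, 44A12.

*Key words and phrases.* Radon transform, exact minimax constant, Van Trees inequality.

## 1. Introduction.

In the idealized model of positron emission tomography, a point is drawn from an unknown density $f$, and one sees only a randomly oriented hyperplane through it. The data therefore have a density proportional to the Radon transform $Rf$. See Johnstone and Silverman (1990) for the statistical model and Natterer (1986) for the transform.

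For analytic densities observed directly, the exact constant in the pointwise minimax risk is due to Golubev and Levit (1996). Cavalier (2000) obtained it for tomography in every dimension $N\ge2$. Guţă and Artiles (2007) carried his theorem over to Wigner functions, relying on his lemmas for both bounds. Brenner Miguel and Steck (2023) studied the same estimator on Sobolev classes. They give a short variance bound, but one that does not identify the constant. We know of no earlier proof of the exact constant in this model other than Cavalier's.

Two steps account for most of that proof. The variance is obtained from a Lipschitz estimate for $Rf$ and a quantitative Bochner lemma. The lower bound uses a perturbation whose shape changes with the sample size. It calls for four estimates of hyperbolic integrals, tail bounds drawn from integral tables, and a uniform second-order expansion of the reciprocal of the perturbed Radon transform.

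We replace both steps. For the variance, we average over the orientation of the hyperplane with the emission point held fixed. The constant then appears directly, and all we need to know about the density is that it is bounded. For the lower bound, we fix an arbitrary smooth frequency profile, dilate it, and optimize over the profile only after passing to the limit. A single pointwise inequality, (13) below, gives positivity and controls both the normalization and the denominator of the Fisher information.

The remaining ingredients are borrowed. The bias bound, the normality argument, the Cauchy base density and the use of the Van Trees inequality on a linear subfamily follow Cavalier (2000), who builds on Golubev and Levit (1996). Dilating a fixed bump is the usual way to prove optimality of a rate; Brenner Miguel and Steck (2023) do so in the present model. Perturbations of a heavy-tailed density with smooth, compactly supported Fourier transforms were used for sharp bounds in deconvolution by Butucea and Tsybakov (2004).

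Section 2 sets out the model and three theorems, numbered as in Cavalier (2000). Theorem 1 treats a fixed density, Theorem 2 is its uniform version, and Theorem 3 is the matching lower bound. They are proved in Section 3.

## 2. Problem statement and results.

Let $N\ge2$, and let $\rho_N$ be the area of the unit sphere $S^{N-1}\subset\mathbb R^N$, with $\rho_1=2$. For an integrable function $f$ on $\mathbb R^N$, write
$$
\hat f(\omega)=\int f(v)e^{i(v,\omega)}\,dv,\qquad
Rf(s,u)=\int_{(v,s)=u}f(v)\,dv,\qquad
R^\#Rf(x)=\int_{S^{N-1}}Rf(s,(s,x))\,ds .
$$
Given $\gamma,L>0$, the class $\mathscr A_\gamma^N(L)$ consists of the continuous, strictly positive probability densities with
$$
\|f\|_\gamma^2:=(2\pi)^{-N}\int|\hat f(\omega)|^2e^{2\gamma|\omega|}\,d\omega\le L .
$$
The observations $(S_i,U_i)$, $1\le i\le n$, are independent with density $Rf/\rho_N$ on $S^{N-1}\times\mathbb R$. The quantity to be estimated is $f(x)$, for a given $x\in\mathbb R^N$.

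We use two classical identities [Natterer (1986), Section II.1]. In the first, the Fourier transform is taken in $u$; in the second, $f\ge0$:
$$
\widehat{Rf}(s,t)=\hat f(ts),\qquad
R^\#Rf(x)=\rho_{N-1}\int\frac{f(v)}{|v-x|}\,dv. \tag{1}
$$
The first is Fubini's theorem. For the second, use polar coordinates about $x$ in each hyperplane. If $s$ is uniform on $S^{N-1}$, then by rotation invariance so is a uniform unit vector orthogonal to $s$. Hence both sides equal $\rho_{N-1}\int_0^\infty\int_{S^{N-1}}t^{N-2}f(x+te)\,de\,dt$.

Put
$$
T=\frac{\log n}{2\gamma},\qquad a=\frac{\rho_N}{(2\pi)^N},\qquad
K(u)=a\int_0^1t^{N-1}\cos(ut)\,dt .
$$
Cavalier's estimator, whose bandwidth is $1/T$, is
$$
f_n^*(x)=\frac1n\sum_{i=1}^nT^NK\big(T[(S_i,x)-U_i]\big).
$$
Its error is measured on the scale $\psi_n(f,x)>0$ given by
$$
\psi_n^2(f,x)=C^*\,R^\#Rf(x)\,\frac{(\log n)^{2N-1}}n,\qquad
C^*=\frac{(2\pi)^{-2N}\pi\rho_N}{(2N-1)(2\gamma)^{2N-1}} . \tag{2}
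$$

**THEOREM 1.** *Let $x\in\mathbb R^N$ and $f\in\mathscr A_\gamma^N(L)$. Then, as $n\to\infty$,*
$$
\mathrm E_f\big[(f_n^*(x)-f(x))^2\big]=\psi_n^2(f,x)(1+o(1)),\qquad
\frac{f_n^*(x)-f(x)}{\psi_n(f,x)}\xrightarrow{\mathscr D}\mathscr N(0,1).
$$

REMARK 1. The constant $C^*$ is the one in formulas (4) and (5) of Cavalier (2000) and in his proofs. The factor $(2\pi)^{-N}$ in his formula (7) is a misprint for $(2\pi)^{-2N}$.

For the uniform statements, let $\alpha_n\to0$ be positive numbers and set
$$
\mathscr A_\gamma^N(L,\alpha_n)=\{f\in\mathscr A_\gamma^N(L):R^\#Rf(x)\ge\alpha_n\}.
$$

**THEOREM 2.** *Let $x\in\mathbb R^N$. If $\alpha_n\to0$ and $\alpha_n(\log n)^{N-1}\to\infty$, then*
$$
\lim_{n\to\infty}\ \sup_{f\in\mathscr A_\gamma^N(L,\alpha_n)}
\mathrm E_f\left[\left(\frac{f_n^*(x)-f(x)}{\psi_n(f,x)}\right)^2\right]=1 .
$$

REMARK 2. The original theorem assumes $\alpha_n(\log n)^{1/3}\to\infty$, which is more restrictive in every dimension.

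No estimator does better.

**THEOREM 3.** *Let $x\in\mathbb R^N$ and $\alpha_n\to0$. With the infimum running over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\bar f_n}\ \sup_{f\in\mathscr A_\gamma^N(L,\alpha_n)}
\mathrm E_f\left[\left(\frac{\bar f_n(x)-f(x)}{\psi_n(f,x)}\right)^2\right]\ge1 .
$$

REMARK 3. The perturbation in Cavalier (2000), centered at the origin, has Fourier transform proportional to $|\omega|^{N-1}/(1+n^{-\alpha}\sinh^2\gamma|\omega|)$ with $0<\alpha<1$. His argument invokes its exponential decay in space. For even $N$ this transform is not smooth at $0$, so that step needs adjustment. The profiles used below vanish near $0$, and the parity of $N$ plays no role.

## 3. Proofs.

Let $X$ have density $f$, and let $S$ be uniform on $S^{N-1}$ and independent of $X$. By Fubini's theorem, $(S,(S,X))$ is distributed as one observation. Replacing $U_i$ by $U_i-(S_i,x)$ amounts to replacing $X$ by $X-x$, and translation preserves $\mathscr A_\gamma^N(L)$. We may therefore take $x=0$. We also take $n$ so large that $T\ge1$.

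Integration by parts and Plancherel's theorem give
$$
|K(u)|\le a\min\Big(1,\frac2{|u|}\Big),\qquad \|K\|_2^2=\frac{\pi a^2}{2N-1}. \tag{3}
$$
With $r(f)=R^\#Rf(0)/\rho_N$, definition (2) becomes
$$
\psi_n^2=\psi_n^2(f,0)=\|K\|_2^2\,r(f)\,\frac{T^{2N-1}}n. \tag{4}
$$

**PROOF OF THEOREM 1.** Here $C$ denotes constants that depend only on $N,\gamma,L$. Since $K$ is even, $f_n^*(0)$ is the average of $n$ independent copies of $\xi=T^NK(T(S,X))$.

*The mean.* Polar coordinates give
$$
\mathrm E\xi=(2\pi)^{-N}\,\mathrm E\int_{|\omega|\le T}\cos((\omega,X))\,d\omega
=(2\pi)^{-N}\int_{|\omega|\le T}\hat f(\omega)\,d\omega .
$$
By the Cauchy–Schwarz inequality, for $t\ge0$,
$$
\Big((2\pi)^{-N}\int_{|\omega|>t}|\hat f(\omega)|\,d\omega\Big)^2
\le La\int_t^\infty y^{N-1}e^{-2\gamma y}\,dy\le C(1+t)^{N-1}e^{-2\gamma t}.
$$
In particular, Fourier inversion applies to $f$. Taking $t=0$ and $t=T$, we obtain
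$$
\sup f\le C,\qquad |\mathrm E\xi|\le C,\qquad (\mathrm E\xi-f(0))^2\le CT^{N-1}/n. \tag{5}
$$

*The second moment.* The projection of $S$ on any unit vector has density
$$
\varphi(w)=\frac{\rho_{N-1}}{\rho_N}(1-w^2)^{(N-3)/2}\quad\text{for }|w|<1,\qquad \varphi(w)=0\quad\text{otherwise}.
$$
Thus (1) says that $r(f)=\varphi(0)\,\mathrm E|X|^{-1}$. This is positive, and it is finite because $f$ is bounded and $N\ge2$. Conditioning on $X$ gives
$$
\mathrm E\xi^2=T^{2N-1}\,\mathrm E\,\frac{m(T|X|)}{|X|},\qquad
m(y)=y\int_{\mathbb R}K^2(yw)\varphi(w)\,dw . \tag{6}
$$
Since $y\int K^2(yw)\,dw=\|K\|_2^2$ for $y>0$, the bound in (3) yields
$$
\big|m(y)-\varphi(0)\|K\|_2^2\big|
\le\frac{4a^2}y\int_{\mathbb R}\frac{|\varphi(w)-\varphi(0)|}{w^2}\,dw=\frac Cy. \tag{7}
$$
The integral converges because $\varphi$ is integrable and $\varphi(w)-\varphi(0)=O(w^2)$ near $0$. The left side of (7) is also bounded uniformly in $y$, since $0\le m(y)\le a^2$ for $y\le1$.

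For any $M>0$, split the expectation in (6) according to whether $T|X|>M$. Using $f\le C$, we get
$$
\big|T^{1-2N}\mathrm E\xi^2-\|K\|_2^2\,r(f)\big|
\le\frac CM\,\mathrm E|X|^{-1}+C\int_{|v|\le M/T}\frac{dv}{|v|}
\le C\Big(\frac{r(f)}M+\frac{M^{N-1}}{T^{N-1}}\Big). \tag{8}
$$

*Conclusion.* Put $\tau=T^{N-1}r(f)$ and choose $M=\tau^{1/N}$, so that both terms in the last parentheses equal $r(f)\tau^{-1/N}$. Then (4), (5) and (8) give, for every $f\in\mathscr A_\gamma^N(L)$,
$$
\left|\frac{\operatorname{Var}_f f_n^*(0)}{\psi_n^2}-1\right|
+\frac{(\mathrm E_f f_n^*(0)-f(0))^2}{\psi_n^2}\le C\big(\tau^{-1/N}+\tau^{-1}\big). \tag{9}
$$
For fixed $f$ we have $\tau\to\infty$, which proves the first assertion.

The variable $(f_n^*(0)-\mathrm E\xi)/\psi_n$ is a sum of independent centered terms, each bounded by $2aT^N/(n\psi_n)=O(\sqrt{T/n})\to0$. By (9), its variance tends to $1$ and the normalized bias tends to $0$. Lindeberg's theorem gives the second assertion. □

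**PROOF OF THEOREM 2.** On $\mathscr A_\gamma^N(L,\alpha_n)$ we have $\tau\ge T^{N-1}\alpha_n/\rho_N\to\infty$, so the right side of (9) tends to $0$ uniformly. The class is nonempty for large $n$, since it contains the density $f_0$ defined next. □

**PROOF OF THEOREM 3.** *The subfamily.* Let $f_0(v)=\kappa(\beta^2+|v|^2)^{-(N+1)/2}$ be the $N$-dimensional Cauchy density with scale $\beta$, where $\kappa$ is the normalizing constant. Its characteristic function and its marginals are
$$
\hat f_0(\omega)=e^{-\beta|\omega|},\qquad
Rf_0(s,u)=p_0(u):=\frac1{\pi\beta(1+u^2/\beta^2)} . \tag{10}
$$
In particular, $r(f_0)=1/(\pi\beta)$. Fix $\beta>\gamma$ so large that $\|f_0\|_\gamma^2<L$.

Fix also a nonzero real $C^\infty$ function $q$ with compact support in $(0,1)$, and a number $b$ with $\max\operatorname{supp}q<b<1$. Constants may now depend on these choices. Define $g$ on $\mathbb R^N$ and $k$ on $\mathbb R$ by
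$$
\hat g(\omega)=q(|\omega|),\qquad \hat k(t)=q(|t|).
$$
These transforms are real, even, smooth and compactly supported. Hence $g$ and $k$ are real Schwartz functions, and
$$
\int g=\int k=0,\qquad g(0)=a\int_0^1t^{N-1}q(t)\,dt,\qquad \int k^2=\frac1\pi\int_0^1q^2 . \tag{11}
$$
For $|\theta|\le\varepsilon:=n^{-b/2}$, set
$$
f_\theta(v)=f_0(v)+\theta T^Ng(Tv),\qquad p_\theta(u)=p_0(u)+\theta Tk(Tu). \tag{12}
$$
The first identity in (1) shows that $Rf_\theta(s,u)=p_\theta(u)$.

Since $T\ge1$, we have $|g(Tv)|\le C(1+|v|)^{-N-1}\le Cf_0(v)$. Therefore, for all $|\theta|\le\varepsilon$,
$$
(1-\eta_n)f_0\le f_\theta\le(1+\eta_n)f_0,\qquad \eta_n=CT^Nn^{-b/2}\to0 . \tag{13}
$$
By integration, the same inequalities hold between $p_\theta$ and $p_0$, and between $r(f_\theta)$ and $r(f_0)$. Moreover, because $e^{2\gamma T}=n$,
$$
\|f_\theta-f_0\|_\gamma^2\le aT^N\int_0^1t^{N-1}q^2(t)\,n^{t-b}\,dt\to0 .
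$$
So for large $n$, every $f_\theta$ is a positive continuous density with $\|f_\theta\|_\gamma^2\le L$ and $R^\#Rf_\theta(0)\ge\alpha_n$. That is, $f_\theta\in\mathscr A_\gamma^N(L,\alpha_n)$. By (3) and (4), we also have
$$
\psi_n^2(f_\theta,0)\le(1+\eta_n)\,\frac{a^2}{(2N-1)\beta}\,\frac{T^{2N-1}}n. \tag{14}
$$

*The information.* Use $p_\theta\ge(1-\eta_n)p_0$ and substitute $y=Tu$. By (10) and (11), the Fisher information of one observation satisfies, uniformly in $|\theta|\le\varepsilon$,
$$
I(\theta)=\int\frac{T^2k^2(Tu)}{p_\theta(u)}\,du
\le\frac{\pi\beta T}{1-\eta_n}\int k^2(y)\Big(1+\frac{y^2}{\beta^2T^2}\Big)dy
=(1+o(1))\,\beta T\int_0^1q^2 . \tag{15}
$$

*The risk.* For any estimator $\bar f_n$, the inequality of Van Trees (1968) [see Gill and Levit (1995)] gives
$$
\sup_{|\theta|\le\varepsilon}\mathrm E_{f_\theta}\big[(\bar f_n(0)-f_\theta(0))^2\big]
\ge\frac{T^{2N}g(0)^2}{n\sup_\theta I(\theta)+\pi^2\varepsilon^{-2}} . \tag{16}
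$$
We recall its proof, assuming as we may that the left side is finite. Give $\theta$ the prior $\lambda(\theta)=\varepsilon^{-1}\cos^2(\pi\theta/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$. The logarithmic derivative in $\theta$ of the joint density of $\theta$ and the data is
$$
D=\frac{\lambda'(\theta)}{\lambda(\theta)}+\sum_{i=1}^n\frac{Tk(TU_i)}{p_\theta(U_i)} .
$$
Given $\theta$, the terms of the sum are independent and centered, so $\mathrm ED^2=\pi^2\varepsilon^{-2}+n\,\mathrm EI(\theta)$. Since $\lambda(\pm\varepsilon)=0$, integration by parts in $\theta$ gives $\mathrm E[(\bar f_n(0)-f_\theta(0))D]=T^Ng(0)$. The Cauchy–Schwarz inequality now yields (16).

In (16), the term $\pi^2\varepsilon^{-2}=\pi^2n^b$ is $o(nT)$. Insert (11) and (15), and divide by the bound (14). The lower limit in the theorem is then at least
$$
(2N-1)\,\frac{\big(\int_0^1t^{N-1}q(t)\,dt\big)^2}{\int_0^1q^2(t)\,dt}.
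$$
Smooth functions with compact support in $(0,1)$ are dense in $L_2(0,1)$, so we may let $q$ tend to $t^{N-1}$ in that space. Since $\int_0^1t^{2N-2}\,dt=1/(2N-1)$, the last expression tends to $1$. □

## REFERENCES

BRENNER MIGUEL, S. and STECK, J. (2023). Adaptive local density estimation in tomography. arXiv:2306.15640.

BUTUCEA, C. and TSYBAKOV, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

CAVALIER, L. (2000). Efficient estimation of a density in a problem of tomography. *Ann. Statist.* **28** 630–647.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, Y. K. and LEVIT, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

GUŢĂ, M. and ARTILES, L. (2007). Minimax estimation of the Wigner function in quantum homodyne tomography with ideal detectors. *Math. Methods Statist.* **16** 1–15. arXiv:math/0611117.

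JOHNSTONE, I. M. and SILVERMAN, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18** 251–280.

NATTERER, F. (1986). *The Mathematics of Computerized Tomography.* Wiley, Chichester.

VAN TREES, H. L. (1968). *Detection, Estimation and Modulation Theory* **1**. Wiley, New York.
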